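\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}{Definition}[section]

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\range}{\{0,\dots,k\}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\agr}{\mathrm{agr}}
\newcommand{\opt}{\mathit{opt}}

\begin{document}
\title{Agnostic Learning of Integer-Valued Submodular Functions\\ in Subexponential Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that submodular functions $f:\{0,1\}^n\to\range$ can be learned agnostically, with membership queries under the uniform distribution, in time $\poly(n)\cdot 2^{k^{3/4}\poly(\log k,1/\eps)}$. The error of a hypothesis is the probability that it returns a wrong value, and our hypothesis has error at most $\opt+\eps$ for arbitrary labels. For fixed $\eps$, Raskhodnikova and Yaroslavtsev (SODA '13) obtained dependence $k^{O(k\log k)}$ on the range, and Feldman, Kothari and Vondr\'ak (COLT '13) reduced it to $2^{O(k)}$. Polynomial approximation (Feldman and Vondr\'ak, FOCS '15) gives $2^{\tilde O(k^{4/5})}$, but not in the agnostic setting.

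The level sets of submodular functions need not have Fourier approximations of sparsity $2^{o(k)}$. Our algorithm instead list-decodes the labels on small subcubes and joins the local answers by taking quantiles.

We also prove that $2^{\Omega((k/\log k)^{5/7})}$ queries are necessary for every fixed $\eps<1/2$, even for monotone functions and correct labels.
\end{abstract}

\section{Introduction}
We consider the problem of learning a submodular function whose values may have been corrupted arbitrarily. We identify subsets of $[n]$ with points of $\{0,1\}^n$ and write $\partial_if(S)=f(S\cup\{i\})-f(S\setminus\{i\})$. The function $f$ is \emph{submodular} when it satisfies any of three equivalent conditions:
\begin{enumerate}
\item $f(S\cup T)+f(S\cap T)\le f(S)+f(T)$ for all $S,T$;
\item the same inequality holds whenever $|S\setminus T|=|T\setminus S|=1$;
\item every derivative $\partial_if$ is nonincreasing.
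\end{enumerate}
Our functions take values in $\range$, where $k\ge2$. Rank functions of matroids of rank at most $k$ and cut functions of graphs with at most $k$ edges are examples.

Raskhodnikova and Yaroslavtsev~\cite{RY13} represented these functions by pseudo-Boolean $2k$-DNFs and learned them in time $\poly(n)\cdot k^{O(k\log(k/\eps))}$. Feldman, Kothari and Vondr\'ak~\cite{FKV13} represented them by decision trees of rank $2k$ and obtained time $\poly(n,2^k,1/\eps)$. Both of these larger classes contain every Boolean function of $k$ variables, so learning either of them takes $2^{\Omega(k)}$ queries. We pass this barrier for submodular functions by using a different property.

\paragraph{Structural result.}
A \emph{$d$-subcube} is obtained by leaving $d$ coordinates free and fixing the others. A function is \emph{affine} on a subcube if it has the form $a_0+\sum_i a_ix_i$ there, with real coefficients.

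\begin{definition}[Locally affine function]
A function is \emph{$(d,\alpha)$-affine} if it is affine on all but at most an $\alpha$ fraction of the $d$-subcubes.
\end{definition}

\begin{theorem}[Local structure of submodular functions]\label{thm:structure}
Let $f:\{0,1\}^n\to\range$ be submodular.
\begin{enumerate}
\item[(a)] For every $\alpha\in(0,1/2)$, one can fix all but $O(k\log(k/\alpha))$ variables of $f$ so that the resulting function differs from $f$ on at most an $\alpha$ fraction of $\{0,1\}^n$.
\item[(b)] For every $1\le d\le n/8$, the function $f$ is $\big(d,O(kd^2/n^{3/2})\big)$-affine.
\end{enumerate}
\end{theorem}

Thus $f$ essentially depends on about $k$ variables, and as a function of those it is affine on most subcubes of dimension about $k^{1/4}$. The proof is short and adapts ideas of Feldman and Vondr\'ak~\cite{FV15,FV16}. Most of our work goes into exploiting this structure when the labels are arbitrary.

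\paragraph{Learning.}
We use the learning model and error measure of~\cite{RY13}.

\begin{definition}[Agnostic learning]
For $g:\{0,1\}^n\to\mathbb Z$ and a class $\mathcal C$, let $\opt=\min_{f\in\mathcal C}\Pr_x[f(x)\ne g(x)]$, with $x$ uniform. An \emph{agnostic learner} for $\mathcal C$ receives $\eps,\delta\in(0,1/2)$ and may query $g$ at points of its choice. With probability at least $1-\delta$ it must output a circuit $h$, with no access to $g$, such that $\Pr_x[h(x)\neq g(x)]\le\opt+\eps$. The case $g\in\mathcal C$ is called \emph{realizable}.
\end{definition}

\begin{theorem}[Main result]\label{thm:main}
Submodular functions $f:\{0,1\}^n\to\range$ have an agnostic learner with running time
\[
\poly(n,\log(1/\delta))\cdot 2^{\,k^{3/4}\,\poly(\log k,\,1/\eps)}.
\]
\end{theorem}

For fixed $\eps$, the time is polynomial in $n$ up to $k=(\log n)^{4/3}/(\log\log n)^{O(1)}$, whereas decision trees reach $k=O(\log n)$. The improvement is in the dependence on $k$: for very small $\eps$, the bound $\poly(n,2^k,1/\eps)$ remains better.

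Approximating $f$ by a polynomial is not enough for Theorem~\ref{thm:main}. A corrupted label can be off by $k$, so $\ell_1$ regression followed by rounding guarantees only error $O(k\cdot\opt)+\eps$. Sparse approximation of the level sets fails already for $f(x)=x_1+\dots+x_k$. Indeed, for $\theta$ uniform in $[0,2\pi]$ and $p=\sin^2(\theta/2)$,
\[
\sum_v\widehat{\ind_{f=v}}(S)^2=\E_\theta\big|\widehat{e^{i\theta f}}(S)\big|^2=\E_\theta\big[p^{|S|}(1-p)^{k-|S|}\big]\qquad(S\subseteq[k]).
\]
Since $p\in[1/7,6/7]$ for at least half of all $\theta$, any $2^{o(k)}$ sets carry at most $1/2+o(1)$ of the total weight~$1$.

Our learner computes, on each small subcube, a short list of affine functions that explain the labels. The lists of different subcubes must then be matched with one another. We do this by \emph{sorting}. Two affine functions rarely change order inside a much smaller subcube, so the position of $f(x)$ among all values predicted at $x$ is locally almost constant. It follows that $O(1/\eps)$ quantiles of the predictions recover $f$ on nearly all points of the small subcubes that matter (Lemma~\ref{lem:quantile}). Where a quantile is locally affine, we learn it as a ratio of two low-degree polynomials. Finally, we learn which ratio to use at each point. This procedure applies to all locally affine functions (Theorem~\ref{thm:affine}).

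\paragraph{Lower bound.}
The exponent $3/4$ cannot be lowered past $5/7\approx0.714$.

\begin{theorem}\label{thm:lower}
Fix $\eps<1/2$ and $\delta=1/3$. For all large $k$ and all $n\ge k$, learning monotone submodular functions $f:\{0,1\}^n\to\range$ requires $2^{\Omega((k/\log k)^{5/7})}$ queries, even in the realizable case.
\end{theorem}

We do not know the correct exponent between these two values.

\subsection{Related work}
\paragraph{Learning submodular functions.}
The $\poly(n,2^k,1/\eps)$ agnostic learner of~\cite{FKV13} is stated for $\ell_1$ error. Their decision trees also give sparse approximations of all level sets, so we regard $2^{O(k)}$ as the previous bound for our problem. Feldman and Vondr\'ak proved that a $[0,1]$-valued submodular function is $\alpha$-close in $\ell_2$ to a function of $\tilde O(\alpha^{-2})$ variables~\cite{FV16} and to a polynomial of degree $\tilde O(\alpha^{-4/5})$~\cite{FV15}. Taking $\alpha=\sqrt\eps/(2k)$ and rounding gives a realizable learner with time $\poly(n)\cdot2^{\tilde O(k^{4/5})}$ for fixed $\eps$. Theorem~\ref{thm:main} improves on this bound too.

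For $[0,1]$-valued functions, query lower bounds of $2^{\Omega(\alpha^{-2/3})}$ for $\ell_1$ error~\cite{FKV13} and $2^{\Omega(\alpha^{-4/5})}$ for $\ell_2$ error~\cite{FV15} are known. They concern other error measures and do not imply Theorem~\ref{thm:lower}. From~\cite{FKV13} we take the idea of hiding arbitrary bits at the bend of a concave function. We combine it with random families of terms in the style of Talagrand~\cite{Tal96}.

\paragraph{Agnostic learning of DNFs.}
Gheorghiu~\cite{Ghe27} recently learned Boolean DNFs of width $k$ agnostically in time $\poly(n)\cdot2^{O(k)}$ for fixed $\eps$. His algorithm also combines predictors built on random restrictions. It processes one block of variables at a time and adds up the errors of the blocks. Our method of combining them is different, and it tolerates a constant fraction of subcubes on which the target has no structure.

\paragraph{Techniques.}
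List decoding on small subdomains is a standard tool in coding theory~\cite{STV01}. Amireddy et al.~\cite{ABPSS24} use it on the Boolean cube for functions that are affine everywhere. Our ratios of polynomials are modeled on the Welch--Berlekamp decoder~\cite{WB86}. Our final selection step follows the calibrated multiaccuracy method of Gopalan et al.~\cite{GHKRW23}. To find the relevant variables, we iterate the normalized influences of Iyer, Tal and Whitmeyer~\cite{ITW21}.

\section{Submodular functions are locally affine}
This section proves Theorem~\ref{thm:structure}. Part~(a) compares the uniform distribution with a sparser one, as in the boosting argument of~\cite{FV16}. Part~(b) bounds second derivatives on average, an approach taken in~\cite{FV15}.

\begin{proof}[Proof of Theorem~\ref{thm:structure}(a)]
Let $m\ge1$ be an integer and define $\rho$ by $(1-\rho)^m=1/2$, so that $\rho\ge1/(2m)$. Let $S$ contain each element independently with probability $\rho$, and put $\pi_i=\Pr[\partial_if(S)>0]$. For $P=\{i\in S:\partial_if(S)>0\}$, submodularity and integrality give $|P|\le f(S)-f(S\setminus P)\le k$. Since $\partial_if(S)$ does not depend on whether $i\in S$, taking expectations gives $\sum_i\pi_i\le k/\rho\le2km$.

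A uniform set $x$ is a union of $m$ independent copies of $S$, and the event $\partial_if>0$ is closed under taking subsets. Hence $\Pr_x[\partial_if(x)>0]\le\pi_i^m$. At most $4km$ indices have $\pi_i>1/2$, and over the remaining indices $\sum\pi_i^m\le 4km2^{-m}$. The same argument for the submodular function $S\mapsto f([n]\setminus S)$ handles negative derivatives. We get a set $Z$ with
\[
|Z|\le8km,\qquad \sum_{i\notin Z}\Pr_x[\partial_if(x)\ne0]\le8km2^{-m}.
\]
The last bound is at most $\alpha$ for some $m=O(\log(k/\alpha))$. Resampling the coordinates outside $Z$ one at a time therefore changes $f$ with probability at most $\alpha$. By averaging, some fixed assignment to them does as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}(b)]
Let $C$ be a random $d$-subcube with free set $J$ and smallest point $a$. Let $\ell$ be the affine function on $C$ that agrees with $f$ at $a$ and its neighbors in $C$. Submodularity gives $f\le\ell$ on $C$, so $\Gamma=\ell(a\cup J)-f(a\cup J)$ is a nonnegative integer. If $\Gamma=0$, then for all antipodal points $y,y'$ of $C$,
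\[
f(y)+f(y')\ge f(a)+f(a\cup J)=\ell(y)+\ell(y'),
\]
which forces $f=\ell$ on $C$. It remains to bound $\Pr[\Gamma\ge1]$.

Let $\varphi(m)$ be the average of $f$ over sets of size $m$, and let $s(m)=\varphi(m+1)-\varphi(m)$. By submodularity, $s$ is nonincreasing. Since $0\le\varphi\le k$, this implies $|s(m)|\le4k/n$ for $n/4\le m\le3n/4$. Moreover,
\[
\E\big[\Gamma\bigm||a|=z\big]=d\,s(z)-\sum_{j=0}^{d-1}s(z+j)\le d\big(s(z)-s(z+d)\big).
\]
The sum of the right side over $z\in[n/4,5n/8]$ telescopes to at most $8kd^2/n$. The binomial variable $|a|$ takes each value with probability $O(n^{-1/2})$, and it leaves this interval with probability $e^{-\Omega(n)}$. Thus $\Pr[\Gamma\ge1]=O(kd^2/n^{3/2})$.
\end{proof}

\section{A restriction lemma for quantiles of local predictions}\label{sec:quantile}
We now work on $\{0,1\}^N$. A random pair $(x,C)$ consists of a uniform subcube $C$ of a specified dimension and a uniform point $x\in C$. Equivalently, $x$ is uniform and $C$ is uniform among the subcubes through $x$. Note that a $(d,\alpha)$-affine function is $(d',\alpha)$-affine for all $d'\le d$.

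Fix an integer $M\ge10$, put $\eta=1/M$, and let $0<\zeta\le\eta$. Define
\begin{equation}\label{eq:params}
\sigma=\Big(\frac{\eta}{100}\Big)^2,\quad \xi=\sigma^2\zeta,\quad
\beta=\frac{\sigma^3}{24\log_2(2/\xi)},\quad d_1=\lfloor\beta d\rfloor,\quad d_2=\lfloor\beta d_1\rfloor .
\end{equation}
Let $U=\{i\eta/4: i\in[4M]\}$.

\begin{definition}[Quantile functions]\label{def:quantile}
Suppose that each $d$-subcube $C$ has a list of affine functions $\ell_{C,1},\dots,\ell_{C,M}:C\to\range$. Let $\mu_x$ be the distribution of $\ell_{C,j}(x)$ for uniform $C\ni x$ and $j\in[M]$. For $u\in U$, define
\[
q_u(x)=\min\{v:\mu_x(\{0,\dots,v\})\ge u\}.
\]
A $d_2$-subcube $B$ is \emph{captured} for a function $f$ if $f$ is affine on $B$ and there is a $u\in U$ such that $q_u=f$ on all but a $6\zeta$ fraction of $B$.
\end{definition}

\begin{lemma}[Restriction lemma for quantiles]\label{lem:quantile}
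Let $d_2\ge2$ and let $f:\{0,1\}^N\to\range$ be $(d,\sigma)$-affine. For every choice of the lists, a random pair $(x,B)$ of dimension $d_2$ satisfies
\[
\Pr\big[\mu_x(f(x))\ge\eta/2\ \text{ and $B$ is not captured for $f$}\big]=O(\eta).
\]
\end{lemma}

The lemma has two error parameters. The fraction $O(\eta)$ of failing subcubes will be a constant. The fraction $6\zeta$ of errors inside a captured subcube will have to be below $1/k$, so it is important that the loss in dimension is only polylogarithmic in $1/\zeta$.

The proof uses two facts about random restrictions, proved in Appendices~\ref{app:fourier} and~\ref{app:halfspace}.

\begin{definition}[$m$-average]
For $m\ge2$, an \emph{$m$-average} is a function $A(x)=\E_{C\ni x}[\phi_C(x)]$, where $C$ ranges over $m$-subcubes and each $\phi_C:C\to[-1,1]$ is affine (possibly constant).
\end{definition}

\begin{lemma}\label{lem:average}
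Let $A$ be an $m$-average on $\{0,1\}^N$.
\begin{enumerate}
\item[(a)] $\sum_S\widehat A(S)^2\,e^{m|S|/(3N)}\le2$.
\item[(b)] If $1\le m'\le\beta m$, then with probability at least $1-\sigma$ over an $m'$-subcube $B$, the function $A$ is within $\sigma$ of its mean on $B$ at all but a $\zeta$ fraction of $B$.
\end{enumerate}
\end{lemma}

The second fact is a version of the restriction lemma for threshold functions of Chen, Santhanam and Srinivasan~\cite{CSS18}.

\begin{lemma}\label{lem:halfspace}
Let $H$ be the indicator of a halfspace in $\{0,1\}^d$. With probability $1-O(\sigma)$ over a $d_1$-subcube, $H$ takes one value on all but a $\xi$ fraction of that subcube.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:quantile}]
Put $F_<(x)=\mu_x(\{v:v<f(x)\})$ and $F_\le(x)=\mu_x(\{v:v\le f(x)\})$. Then
\begin{equation}\label{eq:sandwich}
F_<(x)<u\le F_\le(x)\quad\Longrightarrow\quad q_u(x)=f(x).
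\end{equation}

\begin{claim}\label{clm:flat}
Let $F\in\{F_<,F_\le\}$. With probability $1-O(\eta)$ over $B$, there is a number $c_B$ such that $|F-c_B|\le\eta/25$ on all but a $3\zeta$ fraction of $B$.
\end{claim}
\begin{proof}
We treat $F_<$; the other case is identical. Choose a uniform $d$-subcube $C$, an index $j\in[M]$, a $d_1$-subcube $C'\subseteq C$ and a point $x\in C'$. Let $H=\ind[\ell_{C,j}<f]$ on $C$, so that $F_<(x)=\E[H(x)\mid x]$. Let $v$ be the majority value of $H$ on $C'$. Call $(C,j,C')$ \emph{bad} if $H\ne v$ on more than a $\xi$ fraction of $C'$. When $f$ is affine on $C$, the function $H$ is a halfspace. So Lemma~\ref{lem:halfspace} gives $\Pr[\text{bad}]=O(\sigma)$. Define
\[
A(x)=\E[v\mid x],\qquad A'(x)=\Pr[\text{bad}\mid x],\qquad A''(x)=\Pr[\text{not bad and }H(x)\ne v\mid x].
\]
Then $|F_<-A|\le A'+A''$ pointwise, $\E A'=O(\sigma)$ and $\E A''\le\xi$. Given $C'$, the point $x$ is independent of $(C,j)$. Hence $A$ and $A'$ are $d_1$-averages, of the constants $\E[v\mid C']$ and $\Pr[\text{bad}\mid C']$ respectively.

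By Lemma~\ref{lem:average}(b), with probability at least $1-2\sigma$ each of $A,A'$ is within $\sigma$ of its mean on $B$ outside a $\zeta$ fraction of $B$. By Markov's inequality, the mean of $A'$ on $B$ is at most $\sqrt\sigma$ with probability $1-O(\sqrt\sigma)$. Also $\Pr_x[A''(x)>\sigma]\le\sigma\zeta$, so with probability at least $1-\sigma$ we have $A''\le\sigma$ outside a $\zeta$ fraction of $B$. If all these events occur, let $c_B$ be the mean of $A$ on $B$. Outside a $3\zeta$ fraction of $B$ we then have $|F_<-c_B|\le3\sigma+\sqrt\sigma\le\eta/25$.
\end{proof}

With probability $1-O(\eta)$ over $(x,B)$, the function $f$ is affine on $B$, the conclusion of Claim~\ref{clm:flat} holds for both functions, and $x$ lies outside both exceptional sets. Suppose that, in addition, $\mu_x(f(x))=F_\le(x)-F_<(x)\ge\eta/2$. The interval
\[
\big(F_<(x)+2\eta/25,\ F_\le(x)-2\eta/25\big]\subseteq(0,1]
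\]
is longer than $\eta/4$, so it contains some $u\in U$. Every $y\in B$ outside the exceptional sets satisfies $F_<(y)<u\le F_\le(y)$. By~\eqref{eq:sandwich}, $B$ is captured.
\end{proof}

\section{Learning locally affine and submodular functions}\label{sec:learning}
We first learn locally affine functions and then deduce Theorem~\ref{thm:main}. Discarding variables will turn the labels into distributions, so we allow fractional labels. A \emph{score table} is a map $\gamma:\{0,1\}^N\times\range\to[0,1]$ with $\sum_v\gamma(x,v)\le1$ for all $x$. The \emph{agreement} of $h$ is $\agr(h)=\E_x[\gamma(x,h(x))]$.

\begin{theorem}[Learning locally affine functions]\label{thm:affine}
There is an algorithm that receives $1\le d\le N$, an integer $M=1/\eta\ge10$ and oracle access to a score table, runs in time $(Nk)^{(d+N/d)\,\poly(\log k,1/\eta)}$, and outputs a circuit $h:\{0,1\}^N\to\range$. With probability at least $9/10$, we have $\agr(h)\ge\agr(f)-O(\eta)$ for every $(d,(\eta/100)^2)$-affine $f:\{0,1\}^N\to\range$.
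\end{theorem}

\begin{proof}
Use the parameters~\eqref{eq:params} with $\zeta=\eta^2/k$. If $d_2<2$, then $d\le\poly(\log k,1/\eta)$, and there is time to tabulate $\arg\max_v\gamma(x,v)$ at all $2^N$ points. Otherwise $d_2\ge\beta^2d/4$. Put
\[
\Delta=\big\lceil(3N/d_2)\ln(2/\zeta^2)\big\rceil\le(N/d)\,\poly(\log k,1/\eta),
\]
and let $\Pi$ be the projection onto Fourier degree at most $\Delta$. By Lemma~\ref{lem:average}(a),
\begin{equation}\label{eq:tail}
\|A-\Pi A\|_2\le\zeta\quad\text{for every $d_2$-average }A.
\end{equation}
Fix $f$ as in the statement; the algorithm does not depend on it. We assume for now that all estimates obtained by sampling have the stated accuracy.

\paragraph{Step 1: local lists.}
For a $d$-subcube $C$ and $j=1,\dots,M$, let $\ell_{C,j}$ be the lexicographically first affine $\ell:C\to\range$ that maximizes the gain
\[
\E_{x\in C}\big[\gamma(x,\ell(x))\cdot\ind[\ell(x)\notin\{\ell_{C,1}(x),\dots,\ell_{C,j-1}(x)\}]\big].
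\]
Lists are computed only when needed. They determine $\mu_x$ and $q_u$ by Definition~\ref{def:quantile}.

The $M$ gains sum to at most $1$, so one of them is at most $\eta$. If $f$ is affine on $C$, then $f$ is a candidate at every step. Therefore
\[
\E_{(x,C)}\big[\gamma(x,f(x))\cdot\ind[f(x)\notin\{\ell_{C,1}(x),\dots,\ell_{C,M}(x)\}]\big]\le\eta+\sigma.
\]
If $\mu_x(f(x))<\eta/2$, the indicator above equals $1$ for more than half of the subcubes $C\ni x$. So such points contribute at most $2(\eta+\sigma)$ to $\agr(f)$. Lemma~\ref{lem:quantile} now gives
\begin{equation}\label{eq:captured}
\E_{(x,B)}\big[\gamma(x,f(x))\cdot\ind[B\text{ is captured for }f]\big]\ge\agr(f)-O(\eta).
\end{equation}

\paragraph{Step 2: replacing quantiles by ratios of polynomials.}
Evaluating $q_u$ requires the oracle, so $q_u$ cannot be part of the output. For $u\in U$ and a $d_2$-subcube $B$, set $a_u(B)=1$ if some affine function $B\to\range$ agrees with $q_u$ on all but a $6\zeta$ fraction of $B$, and let $\ell^u_B$ be the first such function. Otherwise set $a_u(B)=0$ and $\ell^u_B=0$. Define
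\[
D_u(x)=\E_{B\ni x}[a_u(B)],\qquad P_u(x)=\E_{B\ni x}[\ell^u_B(x)].
\]
Then $\E|P_u-q_uD_u|\le6k\zeta$. Both $D_u$ and $P_u/k$ are $d_2$-averages. By~\eqref{eq:tail}, estimating their Fourier coefficients up to degree $\Delta$ yields polynomials $\tilde D_u,\tilde P_u$ with $\|\tilde D_u-D_u\|_2\le2\zeta$ and $\|\tilde P_u-P_u\|_2\le2k\zeta$. In particular, $\E|\tilde P_u-q_u\tilde D_u|\le10k\zeta$.

Let $h_u(x)$ be the least $v\in\range$ minimizing $|\tilde P_u(x)-v\tilde D_u(x)|$. At a point where the integers $h_u$ and $q_u$ differ,
$|\tilde D_u|\le|(h_u-q_u)\tilde D_u|\le2|\tilde P_u-q_u\tilde D_u|$. Hence
\begin{equation}\label{eq:ratio}
\Pr_{(x,B)}[a_u(B)=1,\ h_u(x)\ne q_u(x)]=\E\big[D_u\cdot\ind[h_u\ne q_u]\big]\le2\zeta+20k\zeta\le22\eta^2.
\end{equation}

For each captured $B$, choose $u(B)\in U$ witnessing this, and note that $a_{u(B)}(B)=1$. For other $B$, choose $u(B)$ arbitrarily. Summing~\eqref{eq:ratio} over the $4/\eta$ values of $u$ shows that, with probability $1-O(\eta)$, either $B$ is not captured or $h_{u(B)}(x)=q_{u(B)}(x)=f(x)$. Define $\pi,c:\{0,1\}^N\to\mathbb R^U$ by
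\[
\pi_u(x)=\Pr_{B\ni x}[u(B)=u],\qquad c_u(x)=\gamma(x,h_u(x)).
\]
For vector-valued functions we use the inner product $\langle\pi,c\rangle=\E_x\sum_u\pi_u(x)c_u(x)$ and its norm. By~\eqref{eq:captured},
\begin{equation}\label{eq:selector}
\langle\pi,c\rangle=\E_{(x,B)}[\gamma(x,h_{u(B)}(x))]\ge\agr(f)-O(\eta).
\end{equation}
Each $\pi(x)$ is a probability vector and each $\pi_u$ is a $d_2$-average. Thus $\|\pi\|\le1$ and $\|\pi-\Pi\pi\|\le\zeta\sqrt{|U|}$.

\paragraph{Step 3: choosing among the ratios.}
The algorithm can evaluate $c$, but it does not know $\pi$. It maintains a function $p:\{0,1\}^N\to\mathbb R^U$, initially zero, and repeats two operations.
\begin{enumerate}
\item[(i)] Find a polynomial $s$ of degree at most $\Delta$ with $\|s-\Pi(c-p)\|\le\eta/2$. Replace $p$ by $p+s$.
\item[(ii)] Let $w(x)$ be the least $u$ maximizing $p_u(x)$, and let $e(x)$ be the unit vector in coordinate $w(x)$. Estimate $\langle e,p-c\rangle$ within $\eta$. If the estimate is at most $2\eta$, output $h(x)=h_{w(x)}(x)$ and stop. Otherwise replace $p$ by $p-\eta e$.
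\end{enumerate}
Initially $\|c-p\|^2\le|U|$. Operation~(i) increases this quantity by at most $\eta^2/4$. An update in~(ii) decreases it by $2\eta\langle e,p-c\rangle-\eta^2\ge\eta^2$. So there are $O(\eta^{-3})$ rounds, and $\|c-p\|^2\le|U|+1$ throughout. On stopping, $\|\Pi(c-p)\|\le\eta/2$, and therefore
\[
|\langle\pi,c-p\rangle|\le\|\Pi(c-p)\|+\|\pi-\Pi\pi\|\cdot\|c-p\|\le\eta/2+\zeta(|U|+1)=O(\eta).
\]
It follows that
\[
\agr(h)=\langle e,c\rangle\ge\langle e,p\rangle-3\eta\ge\langle\pi,p\rangle-3\eta\ge\langle\pi,c\rangle-O(\eta),
\]
and~\eqref{eq:selector} gives the required agreement.

\paragraph{Running time.}
There are at most $N^d$ subcubes of dimension $d$ through a point. Each has $2^d$ points and at most $(k+1)^{d+1}$ affine functions into $\range$. So $q_u$, $D_u$ and $P_u$ can be evaluated exactly in time $(Nk)^{O(d)}\poly(1/\eta)$. Each polynomial has at most $T=(N+1)^\Delta$ coefficients per coordinate. Every estimate concerns the mean of a function bounded by $\poly(T,k,1/\eta)$ and needs accuracy $1/\poly(T,k,1/\eta)$. By Hoeffding's inequality, $\poly(T,k,1/\eta)$ samples make all estimates accurate with probability $9/10$. A run that exceeds the resulting time bound is stopped and outputs a constant. The hypothesis is computed from $\tilde D_u$, $\tilde P_u$ and the polynomials $s$ by replaying the updates at the input point, without the oracle.
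\end{proof}

To apply Theorem~\ref{thm:affine} to submodular functions, we must reduce the number of variables to nearly $k$. For $g:\{0,1\}^n\to\mathbb Z$, let $G(x)=(\ind[g(x)=v])_{v\in\range}$ and $W(S)=\|\widehat G(S)\|^2$. By Parseval's identity, $\sum_SW(S)\le1$. The next lemma is proved in Appendix~\ref{app:fourier}.

\begin{lemma}\label{lem:variables}
Let $K\ge1$ be an integer and $R=\lfloor\log_2K\rfloor+1$. With queries to $g$, in time $\poly(n,k,K,1/\eta)$ one can find a set $V\subseteq[n]$ such that, with probability at least $9/10$, we have $|V|\le4KR^2/\eta^2$ and
\[
\sum_{S\subseteq Z,\ S\not\subseteq V}W(S)\le\eta^2\quad\text{for every $Z\subseteq[n]$ with }|Z|\le K.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\eta=1/\lceil C_0/\eps\rceil$ for a large constant $C_0$. Let $K\ge k$ be the bound $O(k\log(k/\eta))$ from Theorem~\ref{thm:structure}(a) with $\alpha=\eta$, and let $N=\lceil4KR^2/\eta^2\rceil$. If $n<N$, add $N-n$ dummy variables. Find $V$ by Lemma~\ref{lem:variables} and enlarge it to size $N$. Write points as $(y,z)$, where $y$ is the part in $V$, and let $G_V(y)=\E_zG(y,z)$.

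Applying Theorem~\ref{thm:structure}(a) to the best submodular function gives a submodular $f'$ that depends on at most $K$ variables and has $\Pr[f'=g]\ge1-\opt-\eta$. Let $F'$ be its vector of level-set indicators, so that $\Pr[f'=g]=\langle F',G\rangle$. Lemma~\ref{lem:variables} and the Cauchy--Schwarz inequality give $\langle F',G-G_V\rangle\le\eta$. Also $\langle F',G_V\rangle=\Pr_{y,z,z'}[f'(y,z')=g(y,z)]$. So for some $z'$, the submodular function $f(y)=f'(y,z')$ satisfies $\Pr[f(y)=g(y,z)]\ge1-\opt-2\eta$.

Draw $m=100(k+1)/\eta^2$ uniform assignments $z_1,\dots,z_m$, and let $\gamma(y,v)$ be the fraction of them with $g(y,z_i)=v$. The expectation of $\E_y\|\gamma(y,\cdot)-G_V(y)\|_1$ over this draw is at most $\sqrt{(k+1)/m}=\eta/10$. With probability at least $9/10$, therefore, every $h:\{0,1\}^V\to\range$ satisfies
\[
\big|\agr(h)-\Pr[h(y)=g(y,z)]\big|\le\eta .
\]

Let $d=\max\{1,\lfloor c_0\eta N^{1/4}\rfloor\}$ for a small constant $c_0>0$. Then $f$ is $(d,(\eta/100)^2)$-affine. This is trivial for $d=1$, and otherwise it follows from Theorem~\ref{thm:structure}(b) because $N\ge k$. Run the algorithm of Theorem~\ref{thm:affine} on $\gamma$. With overall probability at least $7/10$, we get a hypothesis with error at most $\opt+O(\eta)\le\opt+\eps/4$. The time is as claimed, because
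\[
d+N/d=O(N^{3/4}/\eta)\le k^{3/4}\poly(\log k,1/\eps).
\]
Finally, fix the dummy variables at random. By Markov's inequality, the error is at most $\opt+\eps/2$ with probability $\Omega(\eps)$. Repeat the whole procedure $O(\eps^{-1}\log(1/\delta))$ times, estimate the error of each output within $\eps/4$, and return the best one.
\end{proof}

\section{Lower bound for learning submodular functions}
This section proves Theorem~\ref{thm:lower}; its notation is independent of Sections~\ref{sec:quantile} and~\ref{sec:learning}. We construct submodular functions with range $O(w^7\log w)$ whose value at a typical point reads a hidden bit at an address of length $\Omega(w^5)$. The address is the list of random terms that the point satisfies. We use the Chernoff bound in the form $\Pr[X\ge z]\le2^{-z}$ for $z\ge6\E X$.

Let $w$ be a large integer and set
\[
L=2\lceil2\ln w\rceil,\quad m=wL,\quad b=w^2L,\quad r=w^4,\quad A=\lceil e^9\rceil,\quad K=36Aw .
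\]
The ground set consists of disjoint \emph{blocks} $E_1,\dots,E_r$ of size $b$, and we write $Y_a=Y\cap E_a$. A subset of a block is \emph{small} if it has at most $b/2+4m$ elements.

For each \emph{color} $j\in[b]$, make each $w$-subset of each block a \emph{term of color $j$} independently with probability $1/\binom{b/2}{w}$. Let $t_j(Y)$ count the terms of color $j$ contained in $Y$, and let $t=\sum_jt_j$. For a subset $Y$ of a block, $\E t_j(Y)=\binom{|Y|}{w}/\binom{b/2}{w}$. This is at most $e^9$ if $Y$ is small, and at least $e^{-3}$ if $|Y|\ge b/2-m$. Hence, except with probability $r2^b2^{-6Ab}=o(1)$,
\begin{equation}\label{eq:few}
t(Y)\le6Ab\quad\text{for all small }Y.
\end{equation}

\begin{definition}[The hard functions]
Let $Q_j(Y)=\sum_a\min\{t_j(Y_a),2\}$. The \emph{address} $\Lambda_j(Y)$ records, for each block $a$, whether $t_j(Y_a)$ is $0$, $1$ or larger, and it records the term itself when $t_j(Y_a)=1$. Given positive integers $\theta_j$ and tables $s_j$ that map addresses to $\{0,1\}$, put
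\[
\rho_j(Y)=2\min\{Q_j(Y),\theta_j\}-s_j(\Lambda_j(Y))\cdot\ind[Q_j(Y)=\theta_j],\qquad \rho=\sum_j\rho_j .
\]
Call $Y$ \emph{admissible} if every $Y_a$ is small or equals $E_a$. Let $c(Y_a)=K|Y_a|-2t(Y_a)$ for small $Y_a$, and let $c(E_a)=K(b/2+m)$. Define
\[
\Phi(Y)=\rho(Y)+\sum_ac(Y_a),\qquad f_s(S)=\min\{\Phi(Y):Y\supseteq S,\ Y\text{ admissible}\}.
\]
\end{definition}

Subtracting $2t$ will make $\rho$ submodular, but $t$ is exponentially large on dense sets. Minimizing over admissible supersets removes these large values while leaving the function unchanged at typical points.

\begin{lemma}\label{lem:hard-submodular}
Suppose that~\eqref{eq:few} holds. For all thresholds and tables, $f_s+12Abr$ is a monotone submodular function with values in $\{0,\dots,O(w^7\log w)\}$.
\end{lemma}
\begin{proof}
The formula for $\rho_j$ makes sense for an arbitrary collection $\mathcal T$ of terms of color $j$, in place of the collection $\mathcal T(Y)$ of those contained in $Y$. Adding a term to a block that already has two changes nothing. Adding any other term raises $Q_j$ by one and has marginal value
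\[
2\ \text{ if }Q_j\le\theta_j-2,\qquad 1\text{ or }2\ \text{ if }Q_j=\theta_j-1,\qquad 0\text{ or }1\ \text{ if }Q_j=\theta_j,\qquad 0\ \text{ if }Q_j>\theta_j .
\]
Nested collections with equal $Q_j$ have the same address, and so the same marginal values. Thus $\rho_j$ is a submodular function of $\mathcal T$ with marginal values in $[0,2]$. In particular, $\rho(Y)$ is nondecreasing, and changing $Y$ inside one block changes $\rho(Y)$ by at most $4b$. The function $\rho_j(\mathcal T)-2|\mathcal T|$ is submodular and nonincreasing. Since $\mathcal T(Y\cap Y')=\mathcal T(Y)\cap\mathcal T(Y')$ and $\mathcal T(Y\cup Y')\supseteq\mathcal T(Y)\cup\mathcal T(Y')$, it follows that $\rho(Y)-2t(Y)$ is submodular in $Y$.

Let $Y$ attain the minimum defining $f_s(S)$, and suppose that $Y_a$ is small. Replacing $Y_a$ by $S_a$ cannot lower $\Phi$, so $K|Y_a\setminus S_a|\le2t(Y_a)\le12Ab$. Replacing $Y_a$ by $E_a$ cannot lower $\Phi$ either, so $K(|Y_a|-b/2-m)\le12Ab+4b$. Since $Km=36Ab$, we obtain
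\begin{equation}\label{eq:interior}
|Y_a\setminus S_a|\le m,\qquad |Y_a|\le b/2+2m .
\end{equation}

Now let $Y,Y'$ be minimizers for $S\cup\{i\}$ and $S\cup\{i'\}$. If $Y_a$ and $Y'_a$ are both small, then~\eqref{eq:interior} gives $|Y_a\cup Y_a'|\le b/2+3m+1$, so their union is small too. Hence $Y\cup Y'$ and $Y\cap Y'$ are admissible, and each block is contained in as many of these two sets as of the sets $Y,Y'$. On admissible sets, $\Phi$ equals the submodular function $\rho(Y)-2t(Y)+K|Y|$ plus a fixed correction for each block contained in $Y$. Therefore
\[
f_s(S\cup\{i,i'\})+f_s(S)\le\Phi(Y\cup Y')+\Phi(Y\cap Y')\le\Phi(Y)+\Phi(Y'),
\]
which proves that $f_s$ is submodular. It is monotone by definition. Finally, $-12Abr\le f_s\le4br+Kbr$.
\end{proof}

\begin{lemma}\label{lem:typical}
There are a constant $\kappa>0$ and a choice of terms and thresholds such that~\eqref{eq:few} holds and a $1-o(1)$ fraction of the sets $S$ are \emph{typical}, in the following sense:
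\begin{enumerate}
\item[(i)] every $S_a$ is small, $c(S_a)\le c(E_a)$, and $c(S_a)\le c(Y)$ for all small $Y$ with $S_a\subseteq Y\subseteq E_a$;
\item[(ii)] for every color $j$, at least $\kappa r$ blocks have $t_j(S_a)=1$;
\item[(iii)] $Q_j(S)=\theta_j$ for some color $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
We choose the terms, the thresholds and $S$ at random and show that each property holds with probability $1-o(1)$. The lemma then follows by averaging. Except with probability $2re^{-2L}=o(1)$, every $|S_a|$ is within $m$ of $b/2$. For (i) and (ii), fix such an $S$.

We have $c(S_a)\le K|S_a|\le c(E_a)$. If $Y\supseteq S_a$ is small and has $i\ge1$ additional elements, then
\[
\E[t(Y)-t(S_a)]\le Ab\cdot wi/|Y|\le3Awi .
\]
So $c(Y)<c(S_a)$ with probability at most $2^{-Ki/2}$. The union bound $r\sum_{i\ge1}(b2^{-K/2})^i=o(1)$ proves (i).

The variables $t_j(S_a)$ are independent binomials with means in $[e^{-3},e^9]$ and success probability $o(1)$. Each therefore equals $1$ with probability at least a constant $2\kappa$. Hoeffding's inequality and a union bound over the colors prove (ii).

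For (iii), let both $S$ and the terms be random. Each $Q_j(S)$ is a sum of $r$ independent variables in $[0,2]$, with a mean $\bar Q=\Theta(r)$ that does not depend on $j$. Let $I$ be the set of integers within $w^2\sqrt L$ of $\bar Q$. Chebyshev's inequality gives $\Pr[Q_j(S)\notin I]\le1/L$. So with probability at least $1-2/L$, at least $b/2$ colors have $Q_j(S)\in I$. Choose the $\theta_j$ independently and uniformly from $I$. The probability that all these colors miss their thresholds is at most $e^{-b/(2|I|)}\le e^{-\sqrt L/6}=o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $w=\Theta((k/\log k)^{1/7})$ so that the range in Lemma~\ref{lem:hard-submodular} fits in $\range$. The construction uses $br\le k\le n$ variables, and the others are ignored. Fix terms and thresholds by Lemma~\ref{lem:typical}, and fill the tables $s$ with independent uniform bits. The known shift by $12Abr$ does not affect learning.

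For typical $S$, property (i) and the monotonicity of $\rho$ give $f_s(S)=\Phi(S)$. This is a number independent of $s$, minus the sum of the bits $s_j(\Lambda_j(S))$ over the colors with $Q_j(S)=\theta_j$. By (iii), the sum is nonempty. So for a fixed hypothesis $h$, the quantity
\[
X(s)=\Pr_S[S\text{ is typical and }h(S)\ne f_s(S)]
\]
has expectation at least $1/2-o(1)$. Flipping the bit $s_j(\Lambda)$ changes $X$ by at most $p_{j,\Lambda}=\Pr_S[S\text{ is typical and }\Lambda_j(S)=\Lambda]$. By (ii), the address of a typical set names at least $\kappa r$ disjoint terms, so $p_{j,\Lambda}\le2^{-\kappa rw}=2^{-\kappa w^5}$. Also $\sum_{j,\Lambda}p_{j,\Lambda}\le b$. McDiarmid's bounded differences inequality gives
\[
\Pr_s[X(s)\le\eps]\le\exp\big(-\Omega(2^{\kappa w^5}/b)\big).
\]
Given a learner that makes $q$ queries, fix its coins so that it succeeds for at least $2/3$ of the tables. It now has at most $(k+1)^q$ possible outputs. A union bound over them gives $q\log(k+1)=\Omega(2^{\kappa w^5}/b)$, so $q=2^{\Omega(w^5)}$.
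\end{proof}

\begin{thebibliography}{GHKRW23}
\small
\bibitem[ABPSS24]{ABPSS24} P.~Amireddy, A.~R. Behera, M.~Paraashar, S.~Srinivasan, and M.~Sudan. Local correction of linear functions over the Boolean cube. In \emph{STOC}, 2024. arXiv:2403.20305.
\bibitem[CSS18]{CSS18} R.~Chen, R.~Santhanam, and S.~Srinivasan. Average-case lower bounds and satisfiability algorithms for small threshold circuits. \emph{Theory of Computing}, 14, 2018.
\bibitem[Erd45]{Erd45} P.~Erd\H{o}s. On a lemma of Littlewood and Offord. \emph{Bull. Amer. Math. Soc.}, 51, 1945.
\bibitem[FKV13]{FKV13} V.~Feldman, P.~Kothari, and J.~Vondr\'ak. Representation, approximation and learning of submodular functions using low-rank decision trees. In \emph{COLT}, 2013. arXiv:1304.0730.
\bibitem[FV15]{FV15} V.~Feldman and J.~Vondr\'ak. Tight bounds on low-degree spectral concentration of submodular and XOS functions. In \emph{FOCS}, 2015. arXiv:1504.03391.
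\bibitem[FV16]{FV16} V.~Feldman and J.~Vondr\'ak. Optimal bounds on approximation of submodular and XOS functions by juntas. \emph{SIAM J. Comput.}, 45, 2016. arXiv:1307.3301.
\bibitem[Ghe27]{Ghe27} A.~Gheorghiu. Efficient agnostic learning of DNFs with queries. arXiv:2612.45248.
\bibitem[GHKRW23]{GHKRW23} P.~Gopalan, L.~Hu, M.~P. Kim, O.~Reingold, and U.~Wieder. Loss minimization through the lens of outcome indistinguishability. In \emph{ITCS}, 2023.
\bibitem[ITW21]{ITW21} V.~Iyer, A.~Tal, and M.~Whitmeyer. Junta distance approximation with sub-exponential queries. In \emph{CCC}, 2021. arXiv:2106.00287.
\bibitem[O'D14]{OD14} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem[RY13]{RY13} S.~Raskhodnikova and G.~Yaroslavtsev. Learning pseudo-Boolean $k$-DNF and submodular functions. In \emph{SODA}, 2013. arXiv:1208.2294.
\bibitem[STV01]{STV01} M.~Sudan, L.~Trevisan, and S.~Vadhan. Pseudorandom generators without the XOR lemma. \emph{J. Comput. Syst. Sci.}, 62, 2001.
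\bibitem[Tal96]{Tal96} M.~Talagrand. How much are increasing sets positively correlated? \emph{Combinatorica}, 16, 1996.
\bibitem[WB86]{WB86} L.~Welch and E.~Berlekamp. Error correction for algebraic block codes. US Patent 4,633,470, 1986.
\end{thebibliography}

\appendix
\section{Fourier analysis}\label{app:fourier}
\subsection{Proof of Lemma~\ref{lem:average}}
\begin{proof}
(a) For an $m$-set $J$, let $\phi_J(x)=\phi_C(x)$, where $C$ is the subcube through $x$ with free set $J$. Then $A=\E_J\phi_J$, and $\widehat{\phi_J}(S)=0$ whenever $|S\cap J|\ge2$. By the Cauchy--Schwarz inequality,
\[
\widehat A(S)^2\le\Pr_J[|S\cap J|\le1]\cdot\E_J\big[\widehat{\phi_J}(S)^2\big].
\]
Split $J$ at random into two parts of size at least $\lfloor m/2\rfloor\ge m/3$. If $|S\cap J|\le1$, one part misses $S$. So the probability above is at most $2e^{-m|S|/(3N)}$. Multiply by $e^{m|S|/(3N)}$, sum over $S$, and use $\|\phi_J\|_2\le1$.

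(b) Let $p=\log_2(1/\zeta)\ge2$. The hypercontractive inequality~\cite{OD14} states that $\|\psi\|_p^2\le\sum_T(p-1)^{|T|}\widehat\psi(T)^2$ for every real function $\psi$ on a cube. Apply it to $\psi_B$, the restriction of $A$ to $B$ minus its mean. Let $J$ be the free set of $B$. Averaging over the fixed coordinates, and then using $\Pr[T\subseteq J]\le(m'/N)^{|T|}$ for each nonempty $T\subseteq S$, gives
\[
\E_B\|\psi_B\|_p^2\le\E_J\sum_{S:\,S\cap J\ne\emptyset}p^{|S\cap J|}\widehat A(S)^2
\le\sum_S\widehat A(S)^2\big((1+pm'/N)^{|S|}-1\big).
\]
Put $\lambda=3pm'/m\le\sigma^3/8$ and $y=m|S|/(3N)$. The last factor is at most $e^{\lambda y}-1\le\lambda e^y$, by convexity. Part~(a) now gives $\E_B\|\psi_B\|_p^2\le\sigma^3/4$. So $\|\psi_B\|_p\le\sigma/2$ with probability at least $1-\sigma$. For such $B$, we have $|\psi_B|>\sigma$ on at most a $2^{-p}=\zeta$ fraction of the points.
\end{proof}

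\subsection{Proof of Lemma~\ref{lem:variables}}
\begin{proof}
For $V\subseteq[n]$ and $i\notin V$, define $I_i^V=\sum_{S\ni i}W(S)/|S\setminus V|$. For $V=\emptyset$ this is the normalized influence of~\cite{ITW21}. We have $\sum_{i\notin V}I_i^V\le1$.

To estimate $I_i^V$, let $G_i(x)=(G(x)-G(x^{\oplus i}))/2$, where $x^{\oplus i}$ is $x$ with bit $i$ flipped. Choose $x$ and $\rho\in[0,1]$ uniformly. Obtain $y$ from $x$ by resampling each coordinate outside $V\cup\{i\}$ independently with probability $1-\rho$. The dot product $G_i(x)\cdot G_i(y)$ lies in $[-1,1]$ and takes four queries to compute. Its expectation is
\[
\sum_{S\ni i}W(S)\int_0^1\rho^{|S\setminus V|-1}\,d\rho=I_i^V .
\]

Let $\tau=\eta^2/(2KR)$. Start with $V=\emptyset$ and perform $R$ rounds. In each round, estimate all $I_i^V$ within $\tau/4$, and add to $V$ every $i$ whose estimate is at least $3\tau/4$. With polynomially many samples, all estimates are accurate with probability $9/10$. Then each round adds at most $2/\tau$ variables, which gives the bound on $|V|$.

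Fix $Z$ with $|Z|\le K$. If a round enlarges $V$ to $V'$, then
\[
\sum_{S\subseteq Z,\ S\not\subseteq V}W(S)\,\frac{|S\setminus V'|}{|S\setminus V|}\le\sum_{i\in Z\setminus V'}I_i^V\le K\tau .
\]
So the sets $S\subseteq Z$ with $|S\setminus V'|>|S\setminus V|/2$ have total weight at most $2K\tau$. Since $2^R>K$, every $S\subseteq Z$ not contained in the final set is of this kind in some round. These sets have total weight at most $2KR\tau=\eta^2$.
\end{proof}

\section{Omitted proof from Section~\ref{sec:quantile}}\label{app:halfspace}
\begin{proof}[Proof of Lemma~\ref{lem:halfspace}]
Use coordinates $z_i\in\{-1,1\}$. Let $H$ be determined by the sign of $L(z)=a_0+\sum_ia_iz_i$, where $|a_1|\ge\dots\ge|a_d|$. Put $m=\lceil\sigma^{-2}\rceil$ and $\nu^2=\sum_{i>m}a_i^2$. The free set $J$ misses $[m]$ with probability at least $1-m\beta\ge1-2\sigma$. If $\nu=0$, then $L$ is constant on such subcubes and we are done. Assume $\nu>0$.

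We first show that
\begin{equation}\label{eq:anti}
\Pr_z[|L(z)|\le2\sigma\nu]=O(\sigma).
\end{equation}
The Littlewood--Offord inequality~\cite{Erd45} says that a random signed sum of $m$ numbers of magnitude at least $a$ lies in a given open interval of length $2a$ with probability $O(m^{-1/2})$. This proves~\eqref{eq:anti} if $|a_m|\ge\sigma\nu$. Otherwise, by the Berry--Esseen theorem (see~\cite{OD14}), the distribution function of $\sum_{i>m}a_iz_i/\nu$ is within $O(\max_{i>m}|a_i|/\nu)=O(\sigma)$ of the standard normal one. This again proves~\eqref{eq:anti}.

By Markov's inequality, with probability $1-O(\sigma)$ the set $J$ misses $[m]$ and $\sum_{i\in J}a_i^2\le\beta\nu^2/\sigma$. Let $L_0$ be the mean of $L$ on such a subcube. By Hoeffding's inequality, $|L-L_0|\le\sigma\nu$ on all but a $2e^{-\sigma^3/(2\beta)}\le\xi$ fraction of its points. If $|L_0|>\sigma\nu$, then $H$ takes one value on all these points. If $|L_0|\le\sigma\nu$, then $|L|\le2\sigma\nu$ on at least half of the subcube. By~\eqref{eq:anti}, subcubes of this last kind have total probability $O(\sigma)$.
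\end{proof}

\end{document}
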